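\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\dd{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\E{\mathbb{E}}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\def\cC{{\mathcal C}}
\def\cS{{\mathcal S}}
\def\hK{\widehat{K}}
\def\one{\mathbf{1}}
\def\gap{{\rm gap}}
\def\Tr{{\rm Tr}\,}

\title{Bose--Hubbard model on Bethe lattices: gapped superfluid,\\
Lifshits regions and isolated eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that repulsive lattice bosons can break the $U(1)$ symmetry without producing a Goldstone mode. The main tool is an inequality for the Bose--Hubbard model with non-negative hopping amplitudes and source on a finite graph: whatever the repulsion and the source, the spectral gap is at least the distance from the chemical potential $\mu$ up to the lowest one-particle level. For every non-amenable regular graph, and every family of regular expanders, we obtain an interval of $\mu$ below the band edge in which the ground states have a non-zero order parameter and a gap to all local excitations, the source being removed after the thermodynamic limit. In this interval the anti-Goldstone conjecture of Laumann, Parameswaran and Sondhi therefore holds for the model. On random regular graphs of connectivity $k+1\ge3$, with independent on-site energies uniform in $[-W/2,W/2]$, the gapped superfluid covers the whole interval between the isolated eigenvalue of the Anderson model, when there is one, and the band edge. For $W>0$ and $\mu<W/2-(k+1)$ the gap is exactly $\max(0,-2\sqrt k-W/2-\mu)$. If $(\sqrt k-1)^2<W<2(\sqrt k-1)^2$, it stays open where superfluidity sets in and closes at a second transition inside the superfluid phase.
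\end{abstract}

\section{Introduction}

A ground state that breaks a continuous symmetry normally has excitations of arbitrarily small energy. For short-range interactions on finite dimensional lattices this is Goldstone's theorem~\cite{LPW}. Its proof rotates the order parameter in a large region whose boundary is negligible compared with its volume. There are no such regions on Bethe lattices, nor on the hyperbolic lattices now built from superconducting circuits~\cite{KFH}.

In 2009 Laumann, Parameswaran and Sondhi~\cite{LPS} solved the quantum spherical model on the Bethe lattice. They found that a single global mode drives the transition, and that local excitations remain gapped in the ordered phase. They conjectured an ``anti-Goldstone'' theorem for symmetry breaking on expander graphs, which they expected to survive true interactions and weak disorder. As evidence they pointed to the cavity study of the Bose--Hubbard model in ref.~\cite{STZ}. Shortly afterwards Biroli, Semerjian and Tarzia~\cite{BST} followed the global mode in the Anderson model. They found that at weak disorder it remains an isolated eigenvalue, below a band edge fixed by rare Lifshits regions. They suggested that this could make disordered bosons behave differently than in finite dimension, and they cautioned that the role of the one-particle spectrum is unclear once the particles interact.

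The difficulty is that the failure of Goldstone's argument does not produce a gap. One has to bound $\cE_1-\cE_0$, a difference of two extensive energies, in an interacting state with long-range order. The rigorous results we know do not do this for the Bose gas. The gap of the Heisenberg ferromagnet equals its one-magnon gap on any finite graph~\cite{CLR}, but there the order parameter is conserved and the ordered ground states are product states. Lemm and Siebert~\cite{LS} deduced Bose--Einstein condensation on hyperbolic manifolds from the gap of the Laplacian, and left the excitations as a question. Rayudu and Takahashi~\cite{RT} proved a volume-independent gap for Lee--Yang spin Hamiltonians in a field. Their bound is proportional to the field, and so disappears in the limit that defines spontaneous symmetry breaking.

Our aim is to show that the one-particle spectrum does control the interacting problem. We prove a bound on the gap of the Bose--Hubbard model that depends neither on the repulsion nor on the symmetry-breaking source. It yields a gapped superfluid for chemical potentials between the isolated eigenvalue and the band edge, with no expansion in the interaction or in the inverse connectivity. In presence of disorder, and for $\mu$ below an explicit threshold, Lifshits regions saturate the bound, so that the gap is known exactly.

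Several ingredients are classical. We duplicate the system and rotate the two copies, as in the correlation inequalities of Ginibre and Lebowitz~\cite{Gin,Leb}, though here with an imaginary phase. The resulting sign rules resemble those of monomer--dimer systems~\cite{HL}. The use of correlation inequalities to show that the field couples to the first excited state goes back to Simon~\cite{Sim}. The rare-region argument is the one familiar from the Bose glass~\cite{FWGF,PPST}, with an added shell that screens the condensate.

\section{Model and limit states}
\label{sec_model}

Let $A$ be the adjacency matrix of a finite graph, $\epsilon_x$ the on-site energies, and $h=-A+\epsilon-\mu$. The Bose--Hubbard Hamiltonian with a source is
\begin{equation}
\cH=\sum_{x,y}h_{xy}a_x^\dagger a_y+\frac12\sum_xU_x\,n_x(n_x-1)-\sum_xb_x(a_x+a_x^\dagger)\ ,
\label{eq_H}
\end{equation}
where the $a_x$ are bosonic annihilation operators and $n_x=a_x^\dagger a_x$. Except in Theorem~\ref{th_gap} and its proof we take $U_x=U\in(0,\infty)$ and $b_x=b\in[0,1]$. Positive constants $C,c$ may depend on the fixed parameters and on the maximal degree, but not on the size of the graph or on $b$. For a real vector $f$ we write $a(f)=\sum_xf_xa_x$, and similarly for other operators.

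Let $Q=\sum_xn_x$. The interaction grows like $Q^2$ and the other terms are bounded relative to $Q$. Hence $\cH$ is self-adjoint on the domain of $Q^2$, has compact resolvent, and has the vectors with finitely many particles as a core. The same comparison shows, by induction on $p$, that $\cS=\bigcap_p{\rm Dom}(Q^p)$ contains the eigenvectors and is preserved by the resolvent. All commutators below are applied to vectors of $\cS$.

We denote the eigenvalues by $\cE_0\le\cE_1\le\dots$ and put $K=\cH-\cE_0$. If all $b_x>0$, the Perron--Frobenius theorem gives a unique normalized ground state $\Psi$ with $\Psi(\eta)>0$ for every list $\eta$ of occupation numbers. We write $\la\cdot\ra$ for its expectations, and set
\[
m_x=\la a_x\ra\ ,\qquad \rho_x=\la n_x\ra\ ,\qquad X_x=a_x^\dagger+a_x\ ,\qquad Y_x=a_x^\dagger-a_x\ .
\]
The equations of motion are
\begin{equation}
[\cH,a_x]=-\sum_yh_{xy}a_y-U_xn_xa_x+b_x\ ,\qquad
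[\cH,X_x]=\sum_yh_{xy}Y_y+U_x(a_x^\dagger n_x-n_xa_x)\ .
\label{eq_motion}
\end{equation}

\begin{lemma}
\label{lem_mom}
For $0<b\le1$ and every integer $p\ge1$ one has $\la n_x^p\ra\le C_p$. The constant depends only on $p$, on $U$, and on upper bounds for the degrees, $|\epsilon|$ and $|\mu|$.
\end{lemma}

\begin{proof}
Put $M_p=\max_x\la(n_x+1)^p\ra$. Since
\[
[\cH,a_x^p]=-p\,a_x^{p-1}\Big(\sum_yh_{xy}a_y-b\Big)-\frac U2\big(2p\,n_x+p(p-1)\big)a_x^p\ ,
\]
the inequality $\la a_x^p\Psi,Ka_x^p\Psi\ra\ge0$ and H\"older's inequality give $U\|a_x^{p+1}\Psi\|^2\le CM_p$. Therefore $M_{p+1}\le C'M_p\le C'M_{p+1}^{p/(p+1)}$, with $C'$ depending on $p$. This bounds $M_{p+1}$.
\end{proof}

On an infinite graph a state $\omega$ is a normalized positive linear functional on the polynomials $B$ in finitely many $a_x,a_x^\dagger$. The commutator $[\cH,B]$ is again such a polynomial. As usual, $\gap(\omega)$ is the largest $\gamma$ such that
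\begin{equation}
\omega(B^*[\cH,B])\ge\gamma\left(\omega(B^*B)-|\omega(B)|^2\right)\qquad\text{for all }B\ .
\label{eq_gapdef}
\end{equation}
In the Hilbert space built on $\omega$, this says that every excitation orthogonal to the ground state costs at least $\gamma$.

A sequence of rooted graphs with energies and states \emph{converges locally} to $(G,x_0,\epsilon,\omega)$ if balls of diverging radius around the roots can be identified with those of $G$, in such a way that each energy and the expectation of each polynomial converge. With bounded degrees and energies, and the bounds of Lemma~\ref{lem_mom}, this is convergence in a compact metrizable space. The inequality (\ref{eq_gapdef}) is preserved by local limits, also when $b$ varies along the sequence. In particular all our states satisfy it with $\gamma=0$.

We use both of the customary thermodynamic limits.
\begin{itemize}
\item[(I)] For an infinite graph $G$, take the ground states on finite induced subgraphs increasing to $G$. Pass to a pointwise subsequential limit at fixed $b>0$, and then to a subsequential limit as $b\downarrow0$.
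\item[(II)] For graphs $G_N$ on $N$ vertices, possibly random and with random energies, take the ground state seen from a uniformly chosen root. Pass to a subsequential limit in distribution as $N\to\infty$ at fixed $b>0$, and then as $b\downarrow0$.
\end{itemize}
We call the results \emph{limit states}. They exist by compactness, and they are ground states of the $U(1)$-invariant Hamiltonian with $b=0$. We call $\omega$ \emph{superfluid} if $\omega(a_x)>0$ for all $x$. The word thus refers to the broken symmetry; we make no statement about the stiffness.

\section{Phase diagram, order parameter and excitation gap}
\label{sec_results}

The results rest on the following inequality and on the positivity used in its proof.

\begin{theorem}
\label{th_gap}
In (\ref{eq_H}) let $h$ be any finite real symmetric matrix with $h_{xy}\le0$ for $x\ne y$, and let $U_x>0$ and $b_x\ge0$. Then
\[
\cE_1-\cE_0\ge\lambda_{\min}(h)\ .
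\]
\end{theorem}

The bound is informative when $\mu$ lies below the one-particle spectrum. On a clean finite dimensional lattice the gas then empties as the source is removed. On a non-amenable graph it need not. Recall that an infinite graph of bounded degree is non-amenable if $\inf_F|\partial F|/|F|>0$, where $F$ runs over finite sets of vertices and $\partial F$ is the edge boundary. For a $(k+1)$-regular graph this is equivalent to $\|A\|<k+1$~\cite{Dod}.

\begin{theorem}
\label{th_anti}
Let $0<U<\infty$.
\begin{itemize}
\item[(a)] Let $G$ be an infinite connected graph of bounded degree with bounded energies $\epsilon_x$, and let $E_-$ be the bottom of the spectrum of $-A+\epsilon$ on $\ell^2(G)$. If
\[
\sup_x(\epsilon_x-\deg x)<\mu<E_-\ ,
\]
then every limit state of type (I) has $\inf_x\omega(a_x)>0$ and $\gap(\omega)\ge E_--\mu$.
\item[(b)] Let $G$ be infinite, connected and regular, with $\epsilon=0$. There is a $\mu$ with a limit state of type (I) satisfying $\inf_x\omega(a_x)>0$ and $\gap(\omega)>0$ if and only if $G$ is non-amenable.
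\item[(c)] Let $G_N$ be $(k+1)$-regular graphs whose second largest adjacency eigenvalue is at most $\lambda+o(1)$, where $0\le\lambda<k+1$, and let $\epsilon=0$. If $-(k+1)<\mu<-\lambda$, then every limit state of type (II) is almost surely superfluid, with $\gap(\omega)\ge-\lambda-\mu$.
\end{itemize}
\end{theorem}

We now turn to the setting of ref.~\cite{BST}. Let $G_N$ be a uniformly random $(k+1)$-regular graph, $k\ge2$, with independent $\epsilon_x$ uniform in $[-W/2,W/2]$. Its local limit is the regular tree~\cite{Wor} with independent energies. Three energies matter:
\begin{equation}
E_-=-2\sqrt k-\frac W2\ ,\qquad E_{\rm s}=-(k+1)+\frac W2\ ,\qquad \lambda_*=\inf{\rm supp}\,\nu\ .
\end{equation}
The first is the band edge. Below the second, a thick layer of sites of maximal energy screens the condensate. In the third, $\nu$ is the limiting spectral measure of $-A+\epsilon$ in the normalized constant vector. Its moments are computed on the tree:
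\begin{equation}
\int E^j\,\dd\nu(E)=\E\sum_y\big((-A+\epsilon)^j\big)_{x_0y}\ .
\label{eq_nu}
\end{equation}
When $\lambda_*<E_-$, it is the limit of the lowest eigenvalue (Sec.~\ref{sec_iso}), that is, the isolated eigenvalue. The mean of $\nu$ is $-(k+1)$, so $\lambda_*\le-(k+1)$, and $\lambda_*<E_-$ holds at least for $W<2(\sqrt k-1)^2$. For $k=2$ this bound is about $0.34$, close to the numerical threshold $0.36$ of ref.~\cite{BST}.

\begin{theorem}
\label{th_bethe}
Let $k\ge2$, $W\ge0$ and $0<U<\infty$. For each $\mu$, every limit state of type (II) of this model has almost surely the following properties.
\begin{itemize}
\item[(a)] If $\mu<E_-$, then $\gap(\omega)\ge E_--\mu$.
\item[(b)] If $W>0$ and $\mu<E_{\rm s}$, then $\gap(\omega)=\max(0,E_--\mu)$.
\item[(c)] Suppose $\lambda_*<E_-$. Then $\omega$ is the vacuum for $\mu<\lambda_*$. It is superfluid for $\lambda_*<\mu<E_-+\delta$, where $\delta=\delta(k,W,U)>0$.
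\end{itemize}
\end{theorem}

The picture is most complete when $\lambda_*<E_-<E_{\rm s}$, which holds in particular for
\[
(\sqrt k-1)^2<W<2(\sqrt k-1)^2\ .
\]
After reducing $\delta$ so that $E_-+\delta\le E_{\rm s}$, one obtains Table~\ref{tab}. The gap has no singularity at $\lambda_*$, where the symmetry breaks. It vanishes linearly at $E_-$, inside the ordered phase. Neither transition point depends on $U$. The value $W=(\sqrt k-1)^2$, at which $E_{\rm s}=E_-$, also appears in the one-particle problem: below it Aizenman and Warzel found extended states reaching the band edge~\cite{AW}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\mu<\lambda_*$ & $\lambda_*<\mu<E_-$ & $E_-\le\mu<E_-+\delta$\\
\hline
state & vacuum & superfluid & superfluid\\
\hline
gap & $E_--\mu$ & $E_--\mu$ & $0$\\
\hline
\end{tabular}
\end{center}
\caption{Phases on the disordered Bethe lattice when $\lambda_*<E_-<E_{\rm s}$.}
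\label{tab}
\end{table}

\section{Two replicas and the gap inequality}
\label{sec_rep}

In this section the hypotheses are those of Theorem~\ref{th_gap}, and until the end of its proof all $b_x>0$. Take two independent copies of the system, with operators $a_x$ and $a_x'$. Put $\hK=K\otimes1+1\otimes K$ and $\Omega=\Psi\otimes\Psi$, and introduce the bosonic modes
\begin{equation}
c_x^\dagger=\frac{a_x^\dagger+a_x'^\dagger}{\sqrt2}\ ,\qquad d_x^\dagger=i\,\frac{a_x^\dagger-a_x'^\dagger}{\sqrt2}\ .
\end{equation}
The normalized vectors $\prod_x(c_x^\dagger)^{p_x}(d_x^\dagger)^{q_x}|0\ra$ form an orthonormal basis of the doubled space. In that space, $\Xi\ge0$ will always mean that the coordinates of $\Xi$ in this basis are non-negative.

One has $a^2+a'^2=c^2-d^2$ and $a^2-a'^2=2icd$ on each site. It follows that
\begin{align}
\hK+2\cE_0={}&\sum_{x,y}h_{xy}(c_x^\dagger c_y+d_x^\dagger d_y)-\sqrt2\sum_xb_x(c_x+c_x^\dagger)\nonumber\\
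&+\sum_x\frac{U_x}4\left(c_x^{\dagger2}c_x^2+d_x^{\dagger2}d_x^2+4c_x^\dagger c_xd_x^\dagger d_x-c_x^{\dagger2}d_x^2-d_x^{\dagger2}c_x^2\right)\ .
\label{eq_double}
\end{align}
All off-diagonal entries of (\ref{eq_double}) are non-positive. This is the purpose of the factor $i$, and it uses that the interaction is repulsive and on-site.

Consequently $(\hK+\sigma)^{-1}$ preserves positivity for $\sigma>0$. Indeed, the compression of $\hK+\sigma$ to at most $L$ particles is a positive definite matrix with non-positive off-diagonal entries, so its inverse has non-negative entries. These inverses converge strongly as $L\to\infty$, because the vectors with finitely many particles form a core. The same argument applies to a bounded self-adjoint perturbation of $\hK$ with non-positive off-diagonal entries, when $\sigma$ exceeds the norm of the perturbation. Since $\sigma(\hK+\sigma)^{-1}|0\ra\to\Psi(0)^2\,\Omega$ as $\sigma\downarrow0$, we also obtain $\Omega\ge0$.

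We embed the excitations of one copy in the doubled space by
\[
JP=\frac i{\sqrt2}\,(P\otimes\Psi-\Psi\otimes P)\ .
\]
With scalar products antilinear on the left,
\begin{equation}
\begin{gathered}
\la JP,JP'\ra=\la P,P'\ra-\la P,\Psi\ra\la\Psi,P'\ra\ ,\qquad \hK J=JK\ ,\\
J(a_x^\dagger\Psi)=d_x^\dagger\Omega\ ,\qquad J(a_x\Psi)=-d_x\Omega\ .
\end{gathered}
\label{eq_J}
\end{equation}
Consider the cone
\[
\cC=\{P\in\cS:\ P\perp\Psi,\ JP\ge0\}\ .
\]
It contains the vectors $Y_x\Psi$ and is preserved by $(K+\sigma)^{-1}$. To $P\in\cS$ we attach two one-particle vectors,
\[
s_x(P)=\la Y_x\Psi,P\ra\ ,\qquad q_x(P)=\la X_x\Psi,P\ra\ .
\]

\begin{lemma}
\label{lem_cone}
For $P\in\cC$ one has, at every site,
\begin{equation}
|q(P)|\le s(P)\ ,\qquad h\,s(P)\le q(KP)\ .
\label{eq_key}
\end{equation}
Moreover $s(P)\ne0$ unless $P=0$.
\end{lemma}

\begin{proof}
By (\ref{eq_J}), $s_x+q_x=2\la d_x^\dagger\Omega,JP\ra$ and $s_x-q_x=2\la d_x\Omega,JP\ra$. Both are non-negative. This gives the first inequality, and shows that $s$ and $q$ are real.

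Since $2a_x^\dagger a_x'^\dagger=c_x^{\dagger2}+d_x^{\dagger2}$, the vector $|\eta\ra\otimes|\eta\ra$ is non-negative for every configuration $\eta$. So is its image under $d_x^\dagger$. The scalar product of this image with $JP$ is
\begin{equation}
w_x(\eta):=\sqrt{\eta_x+1}\,\big[P(\eta+e_x)\Psi(\eta)-P(\eta)\Psi(\eta+e_x)\big]\ge0\ ,
\end{equation}
where $\eta+e_x$ has one more particle at $x$. In other words, $P/\Psi$ increases with every occupation number. Now
\[
s_x(P)=\sum_\eta w_x(\eta)\ ,\qquad \la(a_x^\dagger n_x-n_xa_x)\Psi,P\ra=\sum_\eta\eta_x\,w_x(\eta)\ge0\ .
\]
As $q_x(KP)=\la[\cH,X_x]\Psi,P\ra$, the second inequality follows from (\ref{eq_motion}). Finally, if $s(P)=0$ then all the $w_x(\eta)$ vanish. Then $P/\Psi$ is constant, and $P\perp\Psi$ forces $P=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_gap}]
Let $\Delta=\cE_1-\cE_0>0$. Exchanging the replicas fixes $c_x$ and changes the sign of $d_x$. The antisymmetric subspace is therefore spanned by the basis vectors with an odd total number of $d$ particles. On this subspace the lowest eigenvalue of $\hK$ is $\Delta$, and its eigenspace is $J\ker(K-\Delta)$.

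The restriction of $(\hK+1)^{-1}$ to this subspace is compact and has non-negative entries. Taking the moduli of the coordinates of a top eigenvector gives another top eigenvector. Hence there is a non-zero $P\in\cC$ with $KP=\Delta P$. By Lemma~\ref{lem_cone} the vector $s=s(P)$ is non-negative and non-zero, and
\[
hs\le\Delta\,q(P)\le\Delta\,s\ .
\]
Taking the scalar product with $s$ gives $\lambda_{\min}(h)\le\Delta$. The case where some $b_x$ vanish follows from the continuity of the eigenvalues.
\end{proof}

We return to uniform $U$ and $b>0$, and record one more consequence of $\Omega\ge0$. Expanding $\la\Omega,d_x^{\dagger2}c_x\Omega\ra\ge0$ in the original operators gives
\[
\la n_xa_x\ra+\la a_x^2\ra\,m_x\le2\rho_xm_x\ .
\]
We combine this with $\la a_x^2\ra\ge0$, with $\la[\cH,a_x]\ra=0$ and with Lemma~\ref{lem_mom}, and find
\begin{equation}
b+\sum_{y\sim x}m_y\le(\epsilon_x-\mu+2U\rho_x)\,m_x\le C\,m_x\ .
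\label{eq_harnack}
\end{equation}

\section{Symmetry breaking on non-amenable graphs}
\label{sec_nonam}

\begin{proof}[Proof of Theorem~\ref{th_anti}(a)]
Put $\gamma=E_--\mu>0$. Every finite restriction of $h$ is at least $\gamma$. By Theorem~\ref{th_gap}, (\ref{eq_gapdef}) holds in every finite volume, and hence in the limit states. It remains to bound the order parameter from below, uniformly in $b$.

We first show, in finite volume, that the density is small wherever the order parameter is small. For real $f$ the gap gives
\begin{align}
\gamma\left(\|a(f)\Psi\|^2-\la f,m\ra^2\right)&\le\la a(f)\Psi,Ka(f)\Psi\ra+\la a^\dagger(f)\Psi,Ka^\dagger(f)\Psi\ra\nonumber\\
&=\big\la[a(f),[\cH,a^\dagger(f)]]\big\ra=\la f,(h+2U\rho)f\ra\le C\|f\|^2\ .
\label{eq_var}
\end{align}
Fix $x$, and let $f_t=e^{-th}\delta_x\ge0$ and $F(t)=\|a(f_t)\Psi\|^2$. By (\ref{eq_harnack}) we have $hm\ge-Cm$, so that $\la f_t,m\ra\le e^{Ct}m_x$. The same inequality gives $b\le Cm_y$ for all $y$. Now use (\ref{eq_motion}), in which the interaction term has a definite sign because $\Psi>0$:
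\[
0\le\la a(f_t)\Psi,Ka(f_t)\Psi\ra\le\tfrac12F'(t)+b\,\la f_t,\one\ra\la f_t,m\ra\le\tfrac12F'(t)+Ce^{2Ct}m_x^2\ .
\]
We integrate in $t$, and bound $F(t)$ by (\ref{eq_var}) with $\|f_t\|\le e^{-\gamma t}$. Since $F(0)=\rho_x$, we obtain, with a new constant,
\begin{equation}
\rho_x\le Ce^{Ct}m_x^2+Ce^{-2\gamma t}\qquad\text{for all }t\ge0\ .
\label{eq_rhom}
\end{equation}

Both (\ref{eq_harnack}) and (\ref{eq_rhom}) pass to the infinite volume limit at fixed $b$. In that limit $m_*=\inf_xm_x\ge b/C>0$. Let $\kappa=\mu-\sup_x(\epsilon_x-\deg x)>0$, and fix $\zeta\in(0,1]$ with $\zeta\deg x\le\kappa/2$ for all $x$. Choose a site with $m_x\le(1+\zeta)m_*$. At this site (\ref{eq_harnack}) gives
\[
2U\rho_x\ge\mu-\epsilon_x+\frac{\deg x}{1+\zeta}\ge\frac\kappa2\ .
\]
Take $t$ so large that the last term of (\ref{eq_rhom}) is at most $\kappa/(8U)$. Then $m_x\ge c$, and so $m_*\ge c/2$, with $c$ independent of $b$. This bound survives the limit $b\downarrow0$.
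\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_anti}(b)]
If $G$ is non-amenable of degree $k+1$, part (a) applies for $-(k+1)<\mu<-\|A\|$. The converse is the usual Goldstone argument~\cite{LPW}. For a finite set $F$ let $B_1=\sum_{x\in F}n_x$ and $B_2=i\sum_{x\in F}Y_x$. For self-adjoint $B$, the left side of (\ref{eq_gapdef}) equals $\frac12\omega([B,[\cH,B]])$. At $b=0$ this is at most $C|\partial F|$ for $B_1$, and at most $C|F|$ for $B_2$. By the uncertainty relation, the product of the two variances is at least $(\sum_{x\in F}\omega(a_x))^2$. Hence
\[
\gap(\omega)^2\,\big(\inf_x\omega(a_x)\big)^2\le C\,\frac{|\partial F|}{|F|}\ ,
\]
and on an amenable graph the right side can be made arbitrarily small.
\end{proof}

\section{Expanders and the global mode}
\label{sec_exp}

On a finite expander, Theorem~\ref{th_gap} gives no information in the superfluid phase, because $h$ has one negative eigenvalue. We must show that this single mode is invisible to local observables.

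Throughout this section $G_N$ is $(k+1)$-regular, its second largest adjacency eigenvalue is at most $\lambda+o(1)$ with $0\le\lambda<k+1$, and $|\epsilon_x|\le W/2$. The symbol $o(1)$ denotes a term tending to zero in probability as $N\to\infty$ at fixed $b>0$. With $E_-=-\lambda-W/2$ and $\varphi=\one/\sqrt N$, we have the inequality of quadratic forms
\begin{equation}
h\ge E_--\mu-o(1)-(k+1)\,|\varphi\ra\la\varphi|\ .
\label{eq_rank}
\end{equation}

The fluctuations of the global mode are controlled by the symmetry. Let $Y=\sum_xY_x$. Since $[\cH,Q]=bY$,
\[
b\,\|Y\Psi\|^2=\la Y\Psi,KQ\Psi\ra\le\la Y\Psi,KY\Psi\ra^{1/2}\la Q\Psi,KQ\Psi\ra^{1/2}\ .
\]
For $B=\pm B^*$ one has $\la B\Psi,KB\Psi\ra=\frac12\la[B^*,[\cH,B]]\ra$. By Lemma~\ref{lem_mom} this is at most $CN$ for $B=Y$, and it equals $b\sum_xm_x\le CbN$ for $B=Q$. Therefore
\begin{equation}
\|Y(\varphi)\Psi\|^2\le C\,b^{-1/2}\ .
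\label{eq_ward}
\end{equation}

\begin{lemma}
\label{lem_one}
If $0\le E<E_--\mu$ and $b>0$, then $N^{-1}\sum_x\|1_{[0,E]}(K)\,Y_x\Psi\|^2=o(1)$.
\end{lemma}

\begin{proof}
Choose $\gamma'<E_--\mu$ and $\sigma>0$ with $E+\sigma<\gamma'-\sigma$. Put $R=(K+\sigma)^{-1}$. For $P\in\cC$, Lemma~\ref{lem_cone} applied to $RP$ gives $h\,s(RP)\le q(P)-\sigma q(RP)$. Hence
\begin{equation}
(h-\sigma)\,s(RP)\le q(P)\le s(P)\ .
\label{eq_iter}
\end{equation}
For $j\ge1$ define $S^{(j)}_{xy}=\la Y_x\Psi,R^jY_y\Psi\ra$, and let $S^{(0)}$ be the identity matrix. These matrices are positive semi-definite and have non-negative entries. Since $q_x(Y_y\Psi)=\frac12\la[X_x,Y_y]\ra=\delta_{xy}$, (\ref{eq_iter}) shows that
\[
(h-\sigma)S^{(j+1)}\le S^{(j)}\qquad\text{entry by entry, for all }j\ge0\ .
\]
Write $S=S^{(j+1)}$, multiply by $S_{xy}\ge0$ and sum over $x,y$. By (\ref{eq_rank}), with probability tending to one,
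\[
(\gamma'-\sigma)\|S\|_2^2\le\|S\|_2\,\|S^{(j)}\|_2+(k+1)\|S\varphi\|^2\ ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. By (\ref{eq_ward}),
\[
\|S\varphi\|^2\le\|S\|_2\,\la\varphi,S\varphi\ra\le C\,\|S\|_2\,\sigma^{-j-1}b^{-1/2}\ .
\]
We divide by $\|S\|_2$ and iterate, starting from $\|S^{(0)}\|_2=\sqrt N$. This gives
\[
\frac1N\Tr S^{(j)}\le\frac{\|S^{(j)}\|_2}{\sqrt N}\le(\gamma'-\sigma)^{-j}+\frac{C_{j,\sigma}}{\sqrt{bN}}\ .
\]
The quantity in the lemma is at most $(E+\sigma)^jN^{-1}\Tr S^{(j)}$. Let $N\to\infty$, and then $j\to\infty$.
\end{proof}

So far we have only excluded low-energy states created by a single field operator. The next lemma shows that no other local observable can create them.

\begin{lemma}
\label{lem_all}
Fix $b>0$ and $\gamma>0$. Let a deterministic sequence of finite rooted systems, in their ground states, converge locally to $(G,x_0,\epsilon,\omega)$ with $G$ connected. Suppose that $\|1_{[0,E]}(K)Y_{x_0}\Psi\|\to0$ for every $E<\gamma$. Then $\omega$ satisfies (\ref{eq_gapdef}) for the Hamiltonian with source $b$.
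\end{lemma}

\begin{proof}
We suppress the index of the sequence. Call a bounded sequence of vectors $\Xi$ in the doubled spaces \emph{massive} if $\|1_{[0,E]}(\hK)\Xi\|\to0$ for every $E<\gamma$. Massive sequences form a linear space. This space is closed under uniform approximation, and it is preserved by $(\hK+M)^{-1}$ for $M>0$.

If $0\le\Xi\le\Xi'$ and $\Xi'$ is massive, then so is $\Xi$. Indeed, by positivity,
\[
(E+1)^{-j}\,\|1_{[0,E]}(\hK)\Xi\|^2\le\la\Xi,(\hK+1)^{-j}\Xi\ra\le\la\Xi',(\hK+1)^{-j}\Xi'\ra\ .
\]
The upper limit of the right side is at most $C(\gamma+1)^{-j}$, and we may let $j\to\infty$. By hypothesis $J(Y_{x_0}\Psi)=(d_{x_0}^\dagger+d_{x_0})\Omega$ is massive. Hence so is $d_{x_0}^\dagger\Omega$.

Fix a finite connected set $\Lambda\ni x_0$. For configurations $\alpha,\beta$ of $c$ and $d$ particles in $\Lambda$, let $T_{\alpha\beta}$ act as $|\alpha\ra\la\beta|$ in $\Lambda$ and as the identity outside. We claim that $T_{\alpha\beta}\Omega$ is massive whenever the numbers of $d$ particles in $\alpha$ and $\beta$ have opposite parities.

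This holds if $\alpha$ is $\beta$ with one $d$ particle added at $x_0$, because then $0\le T_{\alpha\beta}\Omega\le d_{x_0}^\dagger\Omega$. Consider the following moves in $\Lambda$, together with their inverses: adding a $c$ particle, moving a $d$ particle along an edge, and turning two $c$ particles on a site into two $d$ particles. These moves connect any two configurations of the same $d$ parity. It therefore suffices to show that if $\Xi=T_{\alpha\beta}\Omega$ is massive, and $\alpha'$ differs from $\alpha$ by one move, then $T\Xi=T_{\alpha'\beta}\Omega$ is massive, where $T=T_{\alpha'\alpha}$.

By (\ref{eq_double}), the entry of $-\hK$ for each move is at least $\tau=\min(b,1,U/2)$. Thus $\hK'=\hK+\tau(T+T^*)$ still has non-positive off-diagonal entries. For $M>2\tau$ the resolvents $R=(\hK+M)^{-1}$ and $R'=(\hK'+M)^{-1}$ both preserve positivity. The identity $R=R'+\tau R(T+T^*)R'$ then gives
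\[
0\le\tau RTR'\Xi\le R\Xi\ ,
\]
so that $M^2RTR'\Xi$ is massive. Moreover
\[
\|M^2RTR'\Xi-T\Xi\|\le\frac{\|\hK'\Xi\|}{M-2\tau}+\frac{\|\hK T\Xi\|}{M}\ .
\]
The numerators are bounded along the sequence by Lemma~\ref{lem_mom}, because $\hK T_{\alpha\beta}\Omega=[\hK,T_{\alpha\beta}]\Omega$ involves only the terms of (\ref{eq_double}) that touch $\Lambda$. Letting $M\to\infty$ proves the claim.

Now let $B$ be a polynomial supported in $\Lambda$. Then $J(B\Psi)=\widetilde B\Omega$, where $\widetilde B=\frac i{\sqrt2}(B\otimes1-1\otimes B)$ is a polynomial that changes the $d$ parity. Let $\Pi_L$ project on at most $L$ particles in $\Lambda$. The vector $\widetilde B\Pi_L\Omega$ is a fixed finite combination of the vectors in the claim. By Lemma~\ref{lem_mom} it approximates $\widetilde B\Omega$ uniformly as $L\to\infty$. So $J(B\Psi)$ is massive, and for every $E<\gamma$
\[
\omega(B^*[\cH,B])=\lim\,\la J(B\Psi),\hK J(B\Psi)\ra\ge E\lim\|J(B\Psi)\|^2=E\left(\omega(B^*B)-|\omega(B)|^2\right)\ .\qedhere
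\]
\end{proof}

\begin{proposition}
\label{prop_gap}
If $\mu<E_-$, every limit state of type (II) has almost surely $\gap(\omega)\ge E_--\mu$.
\end{proposition}

\begin{proof}
Fix $b>0$. By Lemma~\ref{lem_one}, the numbers $\|1_{[0,E]}(K)Y_{x_0}\Psi\|$ at a uniform root tend to zero in probability, for every rational $E<E_--\mu$. Apply Skorokhod's representation theorem jointly to these numbers and to the rooted system. Almost every realization of the limit at source $b$ is then the local limit of a sequence to which Lemma~\ref{lem_all} applies. Since (\ref{eq_gapdef}) is a closed condition, it still holds almost surely after $b\downarrow0$.
\end{proof}

For the order parameter we compare energies, as in ref.~\cite{LS}. Recall that $C_1$ is the bound on $\rho_x$ in Lemma~\ref{lem_mom}.

\begin{proposition}
\label{prop_order}
Suppose that the ground state energy at $b=0$ satisfies $\cE_0/N\le-e_0+o(1)$, where $e_0>C_1\max(0,\mu-E_-)$. Then every limit state of type (II) is almost surely superfluid.
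\end{proposition}

\begin{proof}
The source does not raise $\cE_0$, since at $b=0$ there is a ground state with a definite number of particles. Let $\bar m=N^{-1}\sum_xm_x$. By (\ref{eq_J}), positivity and (\ref{eq_ward}),
\[
\|a(\varphi)\Psi\|^2-N\bar m^2=\|d(\varphi)\Omega\|^2\le\|(d(\varphi)+d^\dagger(\varphi))\Omega\|^2\le C\,b^{-1/2}\ .
\]
We bound $\cE_0=\la\cH\ra$ from below by dropping the interaction and using (\ref{eq_rank}). This gives
\[
(k+1)\,\bar m^2\ge e_0-C_1\max(0,\mu-E_-)-Cb-o(1)\ .
\]
Since $m_x^2\le C_1$, there is a $c>0$ such that, for all small $b$, the set $V_1=\{x:m_x\ge c\}$ has at least $cN$ elements with probability tending to one.

Let $V_2$ be the set of vertices at distance greater than $\ell$ from $V_1$. Then
\[
0=\la1_{V_2},(k+1+A)^\ell\,1_{V_1}\ra\ge(2k+2)^\ell\,\frac{|V_1||V_2|}N-(k+1+\lambda+o(1))^\ell N\ .
\]
Hence $|V_2|\le C\theta^\ell N$ with probability tending to one, for some fixed $\theta<1$. Outside $V_2$ we have $m_x\ge c\,C^{-\ell}$ by (\ref{eq_harnack}). In any limit state, the probability that $\omega(a_{x_0})<c\,C^{-\ell}$ is therefore at most $C\theta^\ell$. So $\omega(a_{x_0})>0$ almost surely, and (\ref{eq_harnack}) extends this to every site.
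\end{proof}

For $\epsilon=0$ and $\mu>-(k+1)$, a uniform coherent state gives $e_0=(\mu+k+1)^2/(2U)$. The two propositions thus prove Theorem~\ref{th_anti}(c). By Friedman's theorem~\cite{Fri}, the second largest adjacency eigenvalue of a random $(k+1)$-regular graph is at most $2\sqrt k+o(1)$. Proposition~\ref{prop_gap} with $\lambda=2\sqrt k$ therefore proves Theorem~\ref{th_bethe}(a).

\section{Lifshits regions and the edge of the excitation spectrum}
\label{sec_lif}

In the Anderson model, states close to $E_-$ live on large balls in which all energies are close to $-W/2$~\cite{BST}. In a superfluid such a ball generally fills with bosons, whose repulsion changes its levels. We therefore surround it by a much thicker shell with energies close to $+W/2$. For $\mu<E_{\rm s}$ the condensate does not penetrate the shell, and a particle added inside is free.

\begin{proof}[Proof of Theorem~\ref{th_bethe}(b)]
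Only the upper bound remains to be proved. Put $\beta=W/2-\mu$, so that $\beta>k+1$. Since $W>0$, we can choose a rational number $\gamma$ with
\[
\max(0,E_--\mu)<\gamma<\beta-2\sqrt k\ ,
\]
as close to the left end as we wish. Let $\chi$ be the indicator function of the ball of radius $\ell$ around the root of the tree. For $0\le\theta\le1$ consider the energies $v=W/2-\theta W\chi$, and let $h'=-A+v-\mu$. The bottom of the spectrum of $h'$ is continuous in $\theta$. It equals $\beta-2\sqrt k$ at $\theta=0$, and at $\theta=1$ it tends to $E_--\mu$ as $\ell\to\infty$. We fix $\ell$ and $\theta$ so that it equals $\gamma$.

The tree contains infinitely many disjoint balls of each radius. Hence there is almost surely a sequence of vertices from which the energies $\epsilon$ converge locally to $v$. Along a subsequence, the state $\omega$ seen from these vertices converges to a state $\omega'$ for the energies $v$, and $\gap(\omega')\ge\gap(\omega)\ge0$.

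We claim that $\omega'$ is the vacuum. The function $r_x=\omega'(n_x)^{1/2}$ is bounded. From $\omega'(a_x^\dagger[\cH,a_x])\ge0$, (\ref{eq_motion}) and the Cauchy--Schwarz inequality we get $h'_{xx}r_x^2\le r_x\sum_{y\sim x}r_y$. Thus $h'r\le0$ at every site, including those where $r_x=0$. In particular $r\le\beta^{-1}(Ar+W\chi r)$. As $\beta>k+1$ and $r$ is bounded, iteration gives
\[
0\le r\le W\sum_{j\ge0}\beta^{-j-1}A^j(\chi r)\ .
\]
The series converges in $\ell^2$, so $r\in\ell^2$. Then $\gamma\|r\|^2\le\la r,h'r\ra\le0$, which proves the claim.

In the vacuum, the choice $B=a^\dagger(f)$ with finitely supported $f$ turns (\ref{eq_gapdef}) into
\[
\la f,h'f\ra\ge\gap(\omega')\,\|f\|^2\ .
\]
Hence $\gap(\omega)\le\gap(\omega')\le\gamma$. It remains to let $\gamma$ decrease to $\max(0,E_--\mu)$.
\end{proof}

\section{Isolated eigenvalue and onset of superfluidity}
\label{sec_iso}

It remains to locate the ordered phase on the disordered Bethe lattice. Let $\nu_N$ be the spectral measure of $-A+\epsilon$ in the vector $\varphi$. Its $j$-th moment is the average over $x$ of $((-A+\epsilon)^j\one)_x$, a bounded function of the ball of radius $j$ around $x$. All but a fraction $o(1)$ of these balls are trees, and given the graph the variance of the average is at most $C_j/N$. Hence $\nu_N$ converges weakly, in probability, to a compactly supported measure $\nu$ with the moments (\ref{eq_nu}).

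\begin{proof}[Proof of Theorem~\ref{th_bethe}(c)]
Let $\lambda_1$ be the lowest eigenvalue of $-A+\epsilon$ on $G_N$. The convergence of $\nu_N$ gives $\lambda_1\le\lambda_*+o(1)$. Applying (\ref{eq_rank}) to a corresponding eigenvector, we find
\[
(k+1)\,\nu_N(\{\lambda_1\})\ge E_--\lambda_*-o(1)\ .
\]
On the other hand $\nu_N((-\infty,\lambda_*-\zeta])=o(1)$ for every $\zeta>0$. Since $\lambda_*<E_-$, it follows that $\lambda_1\to\lambda_*$ in probability.

Suppose $\mu<\lambda_*$. Then $0\ge\cE_0\ge(\lambda_1-\mu)\sum_x\rho_x-CbN$. The mean number of particles in a ball of fixed radius around the root is thus at most $Cb+o(1)$, and every limit state is the vacuum.

Suppose $\mu>\lambda_*$. By the definition of $\lambda_*$ there is a real polynomial $p$ with $\int(E-\mu)p(E)^2\,\dd\nu(E)<0$. The vector $g=p(-A+\epsilon)\one$ has entries bounded uniformly in $N$. At $b=0$ the coherent state with amplitudes $tg_x$ has energy
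\[
t^2\la g,hg\ra+\frac U2\,t^4\sum_xg_x^4\le N\left(t^2\int(E-\mu)p(E)^2\,\dd\nu_N(E)+Ct^4\right)\ .
\]
For small $t$ this gives $\cE_0/N\le-e_0(\mu)+o(1)$ with $e_0(\mu)>0$. Proposition~\ref{prop_order} then applies for $\lambda_*<\mu\le E_-$. Since $\cE_0$ is non-increasing in $\mu$, the value $e_0(E_-)$ can be used for all $\mu\ge E_-$. We take $C_1$ valid for $E_-\le\mu\le E_-+1$. The proposition then also applies for $E_-<\mu<E_-+\delta$, with $\delta=\min(1,e_0(E_-)/C_1)$.
\end{proof}

\section{Conclusion}

We have shown that the Bose--Hubbard model has a gapped superfluid phase, at every finite repulsion, on all non-amenable regular graphs and all regular expanders. On the weakly disordered Bethe lattice the two spectral features studied in ref.~\cite{BST} have separate roles. The isolated eigenvalue fixes the onset of order. The band edge bounds the gap from below, and for $W>0$ and $\mu<E_{\rm s}$ it determines the gap exactly. When $\lambda_*<E_-<E_{\rm s}$, rare regions close the gap only after the system has become superfluid.

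Our lower bound requires $\mu$ to lie below the band edge. It does not cover the rest of the superfluid phase, nor the transitions out of the Mott lobes at non-zero filling, so the conjecture of ref.~\cite{LPS} is not settled here in full generality. It also concerns local excitations in the thermodynamic limit, with the source removed last. We leave open whether the spectrum at fixed particle number on a finite expander has a gap uniform in the volume.

\end{document}
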